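# Explicitizing the Frequency Principle Beyond the Linear Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xu, Luo and Ma modeled wide two-layer ReLU networks by a linear Frequency Principle (LFP) dynamics, whose limit minimizes an explicit FP-norm. Their model is a linearization and does not apply to small initial weights. We remove the linearization for their univariate network. We give an explicit nonlinear model and prove that it describes gradient flow on all parameters, for every dataset and all times, at polynomial width. The initialization scale may range from stretched-exponentially small to arbitrarily large, provided no output weight starts larger than its input weight. The limit of the model uniquely minimizes an explicit convex penalty, which reduces to the FP-norm at large scales and to the variation (Barron) norm at small scales. We determine the learning time of each frequency up to constants. We also prove that early-stopped gradient flow, with no penalty, attains the minimax rate $M^{-4/5}$ over the variation ball, where linear methods are limited to $M^{-3/4}$. Up to logarithms, minimax optimality extends to Gaussian initialization and, for neurons written in polar coordinates, to every dimension.

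## 1 Introduction

A network with more parameters than samples can fit its data in many ways. To understand why it generalizes, one needs to know which fit the training selects. A useful clue is the Frequency Principle (F-Principle) of Xu et al. (2020) and Rahaman et al. (2019):

> *Gradient-based training tends to capture the low frequencies of a target before the high ones.*

Zhang et al. (2019) proposed a three-step program for making this quantitative: find an effective model of training, identify the penalty that its limit minimizes, and deduce an *a priori* generalization bound for networks trained without a penalty. They pursued it for the linearized network. In one dimension, their model learns frequency $\xi$ at a rate proportional to $2\alpha/\xi^4+4\pi^2\beta/\xi^2$, where $\alpha$ and $\beta$ measure the initial weights.

The F-Principle, however, was formulated for small initial weights. There the tangent kernel changes by a large factor during training, and linearization fails. It is also only outside the linear regime that a network can outperform kernel methods.

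We carry out all three steps without linearizing. The starting point is a detail of the network of Zhang et al.: a neuron is written $w\sigma(r(x-l))$, so its knot $l$ is a parameter in its own right. We show that this makes the wide network solvable at every scale.

- An explicit nonlinear model predicts the network uniformly in time (Theorem 1).
- Frequency $k$ is learned at a rate of order $1/(k^2\operatorname{arcsinh}(k^2/\alpha))+\beta/k^2$ (Theorem 2).
- The final function minimizes an explicit convex penalty (Theorem 3).
- Training without a penalty attains minimax rates that no kernel method attains (Theorems 6 and 7).

## 2 Related works

In the linear regime, the LFP model was derived exactly by Luo et al. (2022), and spline descriptions were proved by Williams et al. (2019) and Jin and Montúfar (2023). Outside this regime, the implicit bias is understood for exponentially tailed losses (Chizat and Bach, 2020). For the square loss, exact results concern special data, such as orthogonal inputs (Boursier et al., 2022; Town et al., 2026), or modified algorithms (Shevchenko et al., 2022; Liang and Montúfar, 2025). Some small networks admit no describing penalty at all (Vardi and Shamir, 2021; L. Zhang et al., 2022). Glasgow and Bruna (2026) obtain time-uniform finite-width bounds from a convergence rate for the mean-field dynamics. Theorem 1 assumes no such rate.

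The variation norm is the penalty induced by weight decay (Savarese et al., 2019). Risk bounds for explicitly penalized estimators are due to Mammen and van de Geer (1997), E et al. (2019), and Parhi and Nowak (2023). Qiao et al. (2024) obtain a nearly optimal univariate rate without a penalty, assuming that training reaches a stable minimum of sufficiently small loss. Our bounds make no assumption on the outcome of training.

We borrow several ideas. Products of two weights follow a mirror flow for the hyperbolic entropy (Woodworth et al., 2020; see also Ghai et al., 2020). Chizat (2022) compares slowly moving particles with mirror descent, imposing the slow motion through the step sizes. Early-stopped mirror descent is analyzed by Vaškevičius et al. (2020) and Wegel et al. (2025). In our setting all parameters have the same learning rate. The main work is to prove that the knots nevertheless move little, over an infinite time interval and at a width that depends only polylogarithmically on the initialization scale.

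## 3 Notation and setup

### 3.1 Notation

With $\sigma(t)=\max(t,0)$, the network is
$$h(x,\theta)=\sum_{j=1}^N w_j\,\sigma\big(r_j(x-l_j)\big),\qquad x\in[-1,1]. \tag{1}$$
The data $(x_i,y_i)_{i=1}^M$ have distinct inputs in $(-1,1)$. Let $\gamma$ be the smallest distance between two of the points $-1,x_1,\dots,x_M,1$.

We write $\langle u,v\rangle=\frac1M\sum_iu_iv_i$, with norm $\|\cdot\|$, and apply these to functions through their values at the $x_i$. The loss is $L(h)=\frac12\|y-h\|^2$, the residual is $u=y-h$, and $B=\max(1,\|y\|)$. The norm $\|\cdot\|_\infty$ is taken over the whole input domain.

Let $\pi$ be the uniform probability on $Z=\{\pm1\}\times[-1,1]$. For $z=(s,l)$ put
$$\varphi_z(x)=\sigma(s(x-l)),\qquad \chi_z(x)=\partial_l\varphi_z(x).$$
Neuron $j$ has location $z_j=(\operatorname{sign}r_j,l_j)$, amplitude $c_j=w_j|r_j|$, and mass $m_j=\frac12(w_j^2+r_j^2)\ge|c_j|$. Thus $h=\sum_jc_j\varphi_{z_j}$.

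The variation norm is
$$V(f)=\min\Big\{|\mu|(Z): f=\int\varphi_z\,d\mu(z)\Big\}.$$
It is equivalent to $|f(0)|+\|f'\|_\infty+\operatorname{Var}(f')$.

### 3.2 Training and initialization

A *gradient flow* is any absolutely continuous solution of $\dot\theta=-\nabla_\theta L$. The gradient is computed by the chain rule, and $\sigma'(0)\in[0,1]$ may depend on the sample, the neuron and the time. This includes the Clarke subgradient flow, so solutions exist. An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence the chain rule holds along every solution and $\dot L=-|\dot\theta|^2$, which excludes blow-up. We write $h_t=h(\cdot,\theta(t))$.

Except in Theorem 7, we assume the following at time zero:

- $l_j\in[-1,1]$, $r_j\ne0$ and $|w_j|\le|r_j|$ for all $j$;
- neurons come in antisymmetric pairs $(w,r,l)$, $(-w,r,l)$, as in Zhang et al. (2019).

The scales of the initialization are
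$$\alpha=\sum_jm_j(0),\qquad \beta=\sum_jc_j(0)^2 .$$
Its *discrepancy* $\Delta$ is the least number such that, for every interval $I$ in either copy of $[-1,1]$,
$$\Big|\sum_{z_j(0)\in I}m_j(0)-\alpha\pi(I)\Big|\le\alpha\Delta,\qquad \Big|\sum_{z_j(0)\in I}c_j(0)^2-\beta\pi(I)\Big|\le\beta\Delta .$$

For example, draw the locations of the pairs independently from $\pi$. Draw their weights independently from a fixed bounded law, and rescale each layer by any factor that respects $|w_j|\le|r_j|$. Then $\Delta=O(N^{-1/2})$ in probability, uniformly in the two factors.

## 4 An effective model of nonlinear F-Principle (NFP) dynamics

For $\lambda\in\mathbb R^M$ let $\psi_\lambda(z)=\langle\lambda,\varphi_z\rangle$. This is a linear spline in $l$ with breakpoints at the inputs, and $\psi_\lambda'$ denotes its derivative in $l$. Define
$$h^\lambda=\int\Big(\alpha\sinh\big(2\psi_\lambda(z)\big)\,\varphi_z+\beta\,\psi_\lambda'(z)\,\chi_z\Big)\,d\pi(z).$$
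The *NFP model* is
$$\dot\lambda^*_t=y-h^{\lambda_t^*},\qquad\lambda^*_0=0,\qquad h_t^*=h^{\lambda_t^*}. \tag{2}$$
Replacing $\sinh$ by the identity gives a linear model. If the knots are spread over the whole line, its Fourier multiplier is proportional to $2\alpha/\xi^4+4\pi^2\beta/\xi^2$. This is the LFP model.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Put*
$$\Xi=B\gamma^{-4}\log(\mathrm e+1/\alpha),\qquad \mathcal E=C\,\Xi^8\Delta^{1/8}.$$
*If $\mathcal E\le1$, then every gradient flow converges to parameters of zero loss, and*
$$\sup_{0\le t\le\infty}\|h_t-h_t^*\|_\infty\le\mathcal E .$$
*If $\alpha\le1$, the same holds with $\beta$ replaced by $0$ in the model.*

For fixed data and the random initialization above, the error tends to zero uniformly over all scales $\alpha\ge\exp(-N^{1/200})$. This includes every power of $N$. We have not optimized the exponents.

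### 4.1 Rationalization of the NFP dynamics

The flow reads
$$\dot w_j=|r_j|\langle u,\varphi_{z_j}\rangle,\qquad \tfrac{d}{dt}|r_j|=w_j\langle u,\varphi_{z_j}\rangle,\qquad \dot l_j=c_j\langle u,\chi_{z_j}\rangle .$$
Put $p_j^\pm=\frac14(|r_j|\pm w_j)^2$ and $\tau_j(t)=\int_0^t\langle u,\varphi_{z_j}\rangle$. Then
$$p_j^\pm(t)=p_j^\pm(0)\,\mathrm e^{\pm2\tau_j(t)},\qquad c_j=p_j^+-p_j^-,\qquad m_j=p_j^++p_j^- . \tag{3}$$
Since $|w_j(0)|\le|r_j(0)|$, we have $|r_j|=(p_j^+)^{1/2}+(p_j^-)^{1/2}>0$ at all times.

Let $\lambda_t=\int_0^tu$. If the knots stay close to where they started, then $\tau_j\approx\psi_{\lambda_t}(z_j)$, and summing (3) over a pair produces the $\sinh$ term. The small motions of all the knots add up to the $\beta$ term.

Two things could spoil this picture. A few neurons could outgrow the others, and their knots would then move quickly. Also, convergence may take a time of order $1/\alpha$, over which errors could accumulate. Appendix A excludes both. No neuron ever carries more than a small share of the mass, and $\int_0^\infty\|u\|\,dt$ is only polylogarithmic in $1/\alpha$.

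### 4.2 The learning time of each frequency

Let $E_k(x)=\cos(\pi k(x+1)/2)$, and define
$$\omega(k)=\frac1{k^2\operatorname{arcsinh}(k^2/\alpha)}+\frac\beta{k^2}.$$

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every dataset with $\|y\|\le1$, every integer $k\ge1$ and every $t>0$.*

*(i) If $g\in\operatorname{span}(E_0,\dots,E_k)$ and $\|g\|_{L^2}\le1$, then $L(h_t^*)\le L(g)+C/(t\,\omega(k))$.*

*(ii) If $t\,\omega(k)\le1$, then $\big|\int_{-1}^1h_t^*E_k\,dx\big|\le C\sqrt{t\,\omega(k)}$.*

Well before time $1/\omega(k)$, frequency $k$ is absent from the output. Well after it, the fit is as good as that of any normalized function with frequencies up to $k$.

For $k^2\le\alpha$ we recover the LFP law $\omega(k)\asymp\alpha/k^4+\beta/k^2$. For $k^2\gg\alpha$ and $\beta=0$, the learning time is of order $k^2\log(k^2/\alpha)$, far shorter than the linear prediction $k^4/\alpha$.

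## 5 Explicitizing the implicit bias

### 5.1 An equivalent optimization problem

Let $Q(t)=t\operatorname{arcsinh}t-\sqrt{1+t^2}+1$. Define the *NFP penalty*
$$R(h)=\inf\Big\{\int\Big(\frac\alpha2\,Q\Big(\frac a\alpha\Big)+\frac{b^2}{2\beta}\Big)d\pi\ :\ h=\int\big(a(z)\varphi_z+b(z)\chi_z\big)\,d\pi\Big\},$$
where $b=0$ is imposed if $\beta=0$. It is convex and does not depend on the data.

**Theorem 3.** *The limit $h_\infty^*$ of the NFP model is the unique solution of*
$$\min_hR(h)\quad\text{s.t.}\quad h(x_i)=y_i,\quad i=1,\dots,M.$$
*Under the hypothesis of Theorem 1, the trained network is therefore uniformly within $\mathcal E$ of this solution.*

### 5.2 Large and small initialization

Suppose $\beta=0$, and let $h$ be smooth with compact support in $(-1,1)$. Every representation satisfies $a(+,l)+a(-,l)=4h''(l)$. The equal split represents $h$, and it is optimal by convexity. Hence
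$$R(h)=\frac\alpha4\int Q\Big(\frac{2h''(x)}{\alpha}\Big)dx.$$
Curvature much smaller than $\alpha$ is penalized quadratically, and curvature much larger than $\alpha$ almost linearly.

For general $\beta$, replacing $Q(t)$ by $t^2/2$ turns $2R$ into the squared kernel norm of the linearized model. This is the FP-norm for knots on an interval. At the other end we obtain the variation norm.

**Corollary 4.** *Let $\beta=0$ and $\alpha<1$. For every interpolant $f$ of the data,*
$$V(h_\infty^*)\le V(f)+\frac{1+V(f)\big(C+\log(1+8\,\Xi\,V(f))\big)}{\log(1/\alpha)},$$
*where $C$ is absolute. In particular, as $\alpha\to0$, $V(h_\infty^*)$ tends to the least variation norm of an interpolant.*

## 6 *A priori* generalization error bounds

### 6.1 Training time acts as a penalty

At time $t$, the model satisfies, up to constants, the basic inequality of least squares with penalty $R/t$.

**Lemma 5.** *For every $g$ with $R(g)<\infty$ and every $t>0$, we have $L(h_t^*)\le L(g)+R(g)/t$ and*
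$$t\|h_t^*-g\|^2+R(h_t^*)\le4R(g)+4t\,\langle y-g,\,h_t^*-g\rangle . \tag{4}$$

### 6.2 Optimal rates without a penalty

From now on the inputs are independent with law $P$, and $M\ge3$. The noise variables $\zeta_i$ are independent standard Gaussians, independent of the inputs.

**Theorem 6.** *Let $P$ have a density bounded above and away from zero on $[-1,1]$, and let $\delta\in(0,1)$. There is $C=C(P,\delta)$ with the following property. Suppose that*
$$V(f)\le1,\qquad\alpha\le1/M,\qquad\Delta\le\big(M\log(1/\alpha)\big)^{-C}.$$
*Then each of the following holds for every gradient flow, with probability at least $1-\delta$.*

*(i) If $y_i=f(x_i)$, then $\|h_\infty-f\|_{L^2(P)}^2\le C(\log M/M)^3$.*

*(ii) If $y_i=f(x_i)+\zeta_i$ and $t=M^{4/5}\log(1/\alpha)$, then $\|h_t-f\|_{L^2(P)}^2\le CM^{-4/5}$.*

Both rates are optimal. In (i), no method can detect a hat function supported in the largest gap between inputs, whose length is of order $\log M/M$. In (ii), $M^{-4/5}$ is already the minimax rate over a ball of $C^2$ functions (Stone, 1982).

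Estimators that are linear in the labels have worst-case risk at least $cM^{-3/4}$ on the variation ball (Donoho and Johnstone, 1998; see Appendix C.4). They include the LFP model and kernel gradient flow, for any fixed kernel and stopping time. The nonlinear dynamics thus improves the exponent.

### 6.3 Gaussian initialization and higher dimensions

For $x$ in the unit ball of $\mathbb R^d$, consider
$$h(x,\theta)=\sum_{j=1}^Nw_j\,\sigma\big(r_j(n_j\cdot x-l_j)\big),\qquad w_j,r_j,l_j\in\mathbb R,\quad n_j\in\mathbb S^{d-1}, \tag{5}$$
where $n_j$ follows the gradient on the sphere. For $d=1$ the signs $n_j$ are fixed, and (5) is the network (1). For $d\ge2$ it is the network of Zhang et al. trained in polar coordinates, in the spirit of weight normalization (Salimans and Kingma, 2016).

Define $V$ using $Z=\mathbb S^{d-1}\times[-1,1]$ and $\varphi_{(n,l)}(x)=\sigma(n\cdot x-l)$. Put
$$\rho^2=M^{-4/5}\quad(d=1),\qquad\rho^2=(\log M/M)^{\frac{d+3}{2d+3}}\quad(d\ge2).$$

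**Theorem 7.** *Let $P$ be any law on the unit ball, let $V(f)\le1$, and let $y_i=f(x_i)+\zeta_i$. Initialize (5) with independent $w_j,r_j\sim\mathcal N(0,\alpha/N)$, where $0<\alpha\le2$, and with independent uniform $(n_j,l_j)\in Z$. There is $C=C(d,\delta)$ such that, if $N\ge C\rho^{-d-4}$, then with probability at least $1-\delta$ every gradient flow satisfies*
$$\|h_t-f\|_{L^2(P)}^2\le C\rho^2\log^2(N/\alpha)\qquad\text{at }t=\rho^{-2}.$$

For $d=1$, width $CM^2$ suffices, and Xavier initialization of the weights is covered. The exponent $\frac{d+3}{2d+3}$ is minimax (Parhi and Nowak, 2023) and exceeds $1/2$ in every dimension. So an *a priori* estimate over the Barron ball, which E et al. (2019) obtained by adding a penalty, holds for (5) with early stopping alone.

## 7 Discussion

For the network (1), the FP-norm is the quadratic approximation of a convex penalty that governs training at all scales. The F-Principle persists at small scales, with exponent two in place of four. The network adapts to its target by amplifying well-placed neurons while the knots barely move. This differs from the condensation reported for the usual parametrization $\sigma(rx+b)$ (Luo et al., 2021), about which we claim nothing.

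The results have limits. Theorem 1 uses $|w_j(0)|\le|r_j(0)|$ to keep $r_j$ away from zero, and its width requirement is a polynomial of high degree. Theorem 7 drops that condition and needs far less width in one dimension, but it does not identify the learned function. Its width grows exponentially with $d$, and for $d\ge2$ it does not cover training in Cartesian coordinates. All results concern gradient flow rather than finite step sizes.

# Appendix

## A Proof of Theorem 1

Here $C$, $c$ and the constants in $\asymp$ are absolute. The constant of Theorem 1 is chosen last. A kernel acts by $(Kv)(x)=\langle K(x,\cdot),v\rangle$, so its operator norm on $\mathbb R^M$ is at most $\sup|K|$. We put $\Gamma=\alpha+\beta$ and assume $y\neq0$, since otherwise nothing moves.

### A.1 The model

Define
$$m^\lambda=\alpha\int\cosh(2\psi_\lambda)\,d\pi,\qquad\Psi(\lambda)=\frac{m^\lambda-\alpha}2+\frac\beta2\int(\psi_\lambda')^2\,d\pi .$$
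Then $\nabla\Psi(\lambda)=h^\lambda$ on the inputs. The derivative of $\lambda\mapsto h^\lambda$ is the positive semidefinite kernel
$$K^\lambda=\int\big(2\alpha\cosh(2\psi_\lambda)\,\varphi_z\otimes\varphi_z+\beta\,\chi_z\otimes\chi_z\big)\,d\pi .$$
Note that $|\psi_v|\le2\|v\|$, $|\psi_v'|\le\|v\|$, and $K^\lambda(x,x)\le8m^\lambda+\beta$.

**Lemma 8.** *Let $\kappa=c\gamma^4$ with $c$ small enough.*

*(a) We have $\int\psi_v^2\,d\pi\ge\kappa\|v\|^2$ and $K^\lambda\succeq\Gamma\kappa/2$.*

*(b) If $m^\lambda\le C_0(\alpha+2B\|\lambda\|)$, then $\|\lambda\|\le C'\Xi$, where $C'$ depends only on $C_0$.*

*(c) The flow (2) converges to an interpolant, and its loss is nonincreasing. Moreover,*
$$m^{\lambda_t^*}\le\alpha+2B\|\lambda_t^*\|,\qquad\|\lambda_t^*\|\le\min\Big(C\Xi,\frac{4B}{\Gamma\kappa}\Big),\qquad\|y-h_t^*\|\le\frac{\|\lambda_\infty^*\|}t .$$

*Proof.* (a) The slope of $\psi_v(+,\cdot)$ jumps by $v_i/M$ at $x_i$. An affine function of slope $a$ has squared integral at least $a^2\gamma^3/12$ on an interval of length $\gamma$. Summing over both sides of each $x_i$ gives $\int\psi_v^2\,d\pi\ge c\gamma^3\|v\|^2/M$, and $M\le2/\gamma$.

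Each $\psi_v(s,\cdot)$ vanishes at one endpoint, so $\int\psi_v^2\,d\pi\le2\int(\psi_v')^2\,d\pi$. This gives the bound on $K^\lambda$.

(b) Put $q=2\sqrt\kappa\|\lambda\|$. Since $t\mapsto\cosh\sqrt t$ is convex, (a) gives $m^\lambda\ge\alpha\cosh q$. The hypothesis then implies
$$\mathrm e^{q}\le2C_0\big(1+B/(\alpha\sqrt\kappa)\big)\,\mathrm e^{q/2}.$$
Take logarithms, and use $\log(\mathrm e+ab)\le a\log(\mathrm e+b)$ for $a\ge1$.

(c) Equation (2) is the gradient flow of the strongly convex function $F=\Psi-\langle y,\cdot\rangle$. It therefore converges, and $\|\nabla F\|$ is nonincreasing. Since $F\le F(0)=0$ along the flow, $\Psi(\lambda_t^*)\le B\|\lambda_t^*\|$. With (a) and (b), this gives the first two bounds. The third holds because, by convexity,
$$t^2\|\nabla F\|^2+2t(F-\min F)+\|\lambda_t^*-\lambda_\infty^*\|^2$$
is nonincreasing. ∎

### A.2 The network

For the network, put
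$$\lambda_t=\int_0^tu,\quad\Lambda(t)=\int_0^t\|u\|,\quad D(t)=\max_j\sup_{t'\le t}|l_j(t')-l_j(0)|,\quad m(t)=\sum_jm_j(t).$$
Then $\partial_th_t=K_tu$, where
$$K_t=\sum_j\big(2m_j\,\varphi_{z_j}\otimes\varphi_{z_j}+c_j^2\,\chi_{z_j}\otimes\chi_{z_j}\big).$$
The features are 1-Lipschitz in $l$, and $\dot m=2\langle u,h\rangle\le2\langle u,y\rangle$. Hence
$$|\tau_j(t)-\psi_{\lambda_t}(z_j(0))|\le\Lambda D,\qquad D\le\Lambda\max_j\sup_{t'\le t}|c_j(t')|,\qquad m(t)\le\alpha+2B\|\lambda_t\|. \tag{6}$$

Taking one-point intervals in the definition of $\Delta$ gives
$$m_j(0)\le\Delta\alpha,\qquad c_j(0)^2\le\Delta\beta,\qquad\beta\le\Delta\alpha^2. \tag{7}$$
Integration by parts gives Koksma's inequality,
$$\Big|\sum_jm_j(0)F(z_j(0))-\alpha\int F\,d\pi\Big|\le2\alpha\Delta\,(\sup|F|+\operatorname{Var}F), \tag{8}$$
and likewise with $c_j(0)^2$ and $\beta$.

The next lemma reduces Theorem 1 to comparing $h_t$ with $h^{\lambda_t}$.

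**Lemma 9.** *Suppose that, for all $t$, we have $\|h_t-h^{\lambda_t}\|_\infty\le\varepsilon$, $\Lambda(t)\le\bar\Lambda$ and $\|\lambda_t^*\|\le\bar\Lambda$. Suppose also that $K^\lambda(x,x)\le G$ for all $x$ and $\lambda\in\{\lambda_t,\lambda_t^*\}$. Then*
$$\|h_t-h_t^*\|_\infty\le\varepsilon+2\sqrt{G\bar\Lambda\varepsilon}\qquad\text{for all }t.$$

*Proof.* Let $v=\lambda_t-\lambda_t^*$. Since $\nabla\Psi$ is monotone,
$$\tfrac12\tfrac d{dt}\|v\|^2=\langle v,h_t^*-h_t\rangle\le\varepsilon\|v\|.$$
Thus $\|v\|\le\min(t\varepsilon,2\bar\Lambda)$.

The loss of the network is nonincreasing, so $\|u(t)\|\le\bar\Lambda/t$. With Lemma 8(c), this gives $\|h^{\lambda_t}-h_t^*\|\le\varepsilon+2\bar\Lambda/t$. Therefore $\langle v,h^{\lambda_t}-h_t^*\rangle\le4\bar\Lambda\varepsilon$.

Let $\bar K$ be the average of $K^\lambda$ on the segment from $\lambda_t^*$ to $\lambda_t$, so that $h^{\lambda_t}-h_t^*=\bar Kv$. Since $K^\lambda(x,x)$ is convex in $\lambda$, we have $\bar K(x,x)\le G$. By Cauchy–Schwarz,
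$$|(\bar Kv)(x)|^2\le\bar K(x,x)\,\langle v,\bar Kv\rangle\le4G\bar\Lambda\varepsilon .$$
∎

### A.3 The case $\alpha\le\Delta^{-1/4}$

Put
$$A=C_1\Xi,\qquad\bar\Lambda=C_2A^3,\qquad\bar m=\alpha+2BA,$$
where $C_1,C_2\ge1$ are fixed below. Since $\bar m\le3A^2\Delta^{-1/4}$, the hypothesis of the theorem makes
$$\Delta A\bar m\bar\Lambda^2\ \text{ smaller than any prescribed absolute constant.} \tag{9}$$
Let $t_1$ be the first time at which one of
$$\|\lambda_t\|<A,\qquad D(t)<\frac1{16\bar\Lambda},\qquad\Lambda(t)<\bar\Lambda \tag{10}$$
fails. Steps 1–3 take place on $[0,t_1]$, and their constants do not depend on $C_1$ or $C_2$.

**Step 1: no neuron dominates.** Since $A\ge1/\gamma$, we can partition $Z$ into intervals of length between $1/A$ and $2/A$ with no input in their interiors. Call them cells, and put
$$W_I=\alpha\int_I\cosh(2\psi_{\lambda_t})\,d\pi .$$
As $|\psi_{\lambda_t}'|\le A$, the integrand varies by a bounded factor over a cell and its neighbors.

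By (3), (6) and $\Lambda D\le1$, a pair starting at $z$ has total mass $\asymp m_j(0)\cosh(2\psi_{\lambda_t}(z))$. Let $J$ be a subinterval of a cell $I$ with $|J|\ge|I|/8$. Because $\Delta A$ is small,
$$\sum_{z_j(0)\in J}m_j(t)\asymp W_I . \tag{11}$$
In particular $m(t)\asymp m^{\lambda_t}$. By (6) and Lemma 8(b), $\|\lambda_t\|\le C\Xi$. Fix $C_1$ so that $\|\lambda_t\|$ and $\|\lambda_t^*\|$ are both at most $A/2$.

If neuron $j$ starts in $I$, then (7) gives
$$m_j(t)\le C\Delta\alpha\cosh\big(2\psi_{\lambda_t}(z_j(0))\big)\le C\Delta AW_I\le C\Delta A\bar m .$$
Hence, by (6) and (9),
$$D\le C\Delta A\bar m\bar\Lambda\le\frac1{32\bar\Lambda},\qquad\max_jm_j(t)\le A^{-2}. \tag{12}$$

**Step 2: comparison of kernels.** Let $H_t(v)=\alpha\int\cosh(2\psi_{\lambda_t})\,\psi_v^2\,d\pi$. We claim that
$$\langle v,K_tv\rangle\asymp H_t(v)\qquad\text{for all }v\in\mathbb R^M. \tag{13}$$
Put $S_I=\sup_I|\psi_v|$. Since $\psi_v$ is affine on each cell, $H_t(v)\asymp\sum_IW_IS_I^2$, and $|\psi_v'|\le2AS_I$ on $I$.

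For the lower bound, $|\psi_v|\ge S_I/2$ on one of the two end quarters of $I$. Neurons starting in the middle half of that quarter remain in the quarter, because $D\le1/(16A)$. By (11), they contribute at least $cW_IS_I^2$.

For the upper bound, let $\tilde S_I$ be the largest $S_{I'}$ over $I$ and its neighbors. A neuron starting in $I$ satisfies
$$|\langle v,\varphi_{z_j}\rangle|\le C\tilde S_I,\qquad|\langle v,\chi_{z_j}\rangle|\le2A\tilde S_I .$$
This remains true at a breakpoint, where $\langle v,\chi_{z_j}\rangle$ lies between the two slopes. It also remains true beyond $\pm1$, where $\psi_v$ continues its last affine piece. By (12), $c_j^2A^2\le m_j$. So these neurons contribute at most $CW_I\tilde S_I^2$. Neighboring cells have comparable $W_I$, and (13) follows.

**Step 3: the path of $\lambda_t$ is short.** Parametrize the path by arc length, denote derivatives by primes, and let $e=u/\|u\|$. Then
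$$\lambda'=e,\qquad u'=-Ke,\qquad\|u\|'=-\langle e,Ke\rangle .$$
Consider an arc of length $8A$ on which $\|u\|$ falls from $\eta$ to $(1-\epsilon)\eta$. On this arc $\int\langle e,Ke\rangle=\epsilon\eta$. We show that $\epsilon\ge c/A$.

By (13), at some point of the arc $H(e)\le C\epsilon\eta/A$. Let $v$ be the value of $e$ at that point, and keep it fixed. Pointwise on $Z$,
$$\big|\big(\sqrt{\cosh2\psi_\lambda}\big)'\big|\le\sqrt{\cosh2\psi_\lambda}\,|\psi_e|,\qquad|\psi_v|\le2 .$$
Hence $|(\sqrt{H(v)})'|\le2\sqrt{H(e)}$. By Cauchy–Schwarz, $\sqrt{H(v)}\le C\sqrt{A\epsilon\eta}$ on the whole arc.

Next,
$$|\langle v,u\rangle'|=|\langle v,Ke\rangle|\le C\sqrt{H(v)}\,\sqrt{\langle e,Ke\rangle},$$
so $\langle v,u\rangle$ varies by at most $CA\epsilon\eta$. At the chosen point it equals $\|u\|\ge(1-\epsilon)\eta$. If $\epsilon<c/A$ with $c$ small, then $\langle v,e\rangle\ge1/2$ throughout the arc. Then $\langle v,\lambda\rangle$ increases by at least $4A$, which contradicts $\|\lambda\|\le A$.

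Each such arc therefore multiplies $\|u\|$ by at most $1-c/A$. After a length of at most
$$CA^2\log\big(\mathrm e+B/(\alpha\kappa)\big)\le CA^3,$$
we have $\|u\|\le\alpha\kappa$. By (13) and Lemma 8(a), $\|u\|'\le-c\alpha\kappa$, so the remaining length is at most $C$. Thus $\Lambda\le CA^3$. Fix $C_2$ so that $\Lambda\le\bar\Lambda/2$.

**Step 4: conclusion.** All three inequalities in (10) hold with a factor of two to spare, so $t_1=\infty$. Since $K_t\succeq c\alpha\kappa$, the residual tends to zero. Since $\Lambda(\infty)<\infty$, all $\tau_j$ and $l_j$ converge, and so does $\theta$.

We pass from $h_t=\sum_jc_j\varphi_{z_j}$ to $h^{\lambda_t}$ in four steps.

1. Move each knot back to its initial position. The error is at most $\bar mD$.
2. In (3), replace $\tau_j$ by $\psi_{\lambda_t}(z_j(0))$. The error is at most $C\bar m\bar\Lambda D$. By the pairing, the result is $\sum_jm_j(0)\sinh(2\psi_{\lambda_t}(z_j(0)))\,\varphi_{z_j(0)}$.
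3. Apply (8) to $F(z)=\sinh(2\psi_{\lambda_t}(z))\varphi_z(x)$. Here $\alpha(\sup|F|+\operatorname{Var}F)\le CAm^{\lambda_t}$, so the error is at most $C\Delta A\bar m$.
4. Add the $\beta$ term, whose size is at most $\beta A\le\Delta\alpha^2A$.

By (12), the total error is at most $\varepsilon=C\Delta A^7\bar m^2$. Lemma 9 applies with $G=C\bar m$ and gives
$$\|h_t-h_t^*\|_\infty\le\varepsilon+C\sqrt{\Delta A^{10}\bar m^3}\le CA^8\Delta^{1/8}.$$
Omitting the fourth step proves the same bound for the model with $\beta=0$.

### A.4 The case $\alpha>\Delta^{-1/4}$

Now put $\bar\Lambda=8B/(\Gamma\kappa)\le C\Xi/\Gamma$, which is small. We work until $\Lambda$ reaches $\bar\Lambda$ or $D$ reaches $1$. Until then $|\tau_j|\le3\bar\Lambda$, so (3), (6) and (7) give
$$|m_j(t)-m_j(0)|+|c_j(t)-c_j(0)|\le C\bar\Lambda m_j(0)\le C\Xi\Delta,$$
$$|c_j(t)|\le2\sqrt{\Delta\Gamma},\qquad D\le C\Xi\sqrt{\Delta/\Gamma}.$$
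Let $\eta=\Xi\Delta^{1/4}$. Then $\bar\Lambda+D\le C\eta$, and $\sum_j|c_j(t)^2-c_j(0)^2|\le C\eta\Gamma$.

The value $\chi_{z_j}(x)$ can change only if $|l_j(0)-x|\le D$. The numbers $c_j(0)^2$ of these neurons sum to at most $\beta(D+2\Delta)$. Combining these bounds with (8), and writing $K^0$ for the model kernel at $\lambda=0$, we get
$$\sup|K_t-K^0|+\sup|K^{\lambda_t}-K^0|\le C\eta\Gamma .$$

The hypothesis of the theorem makes $C\eta\le\kappa/4$, so $K_t\succeq\Gamma\kappa/4$. Hence $\Lambda\le\bar\Lambda/2$ and $D\le1/2$. The estimates therefore hold for all times, and the flow converges to zero loss.

Integrating $\partial_t(h_t-h^{\lambda_t})=(K_t-K^{\lambda_t})u$ gives $\|h_t-h^{\lambda_t}\|_\infty\le C\Xi^2\Delta^{1/4}$. Lemma 9, with $G=C\Gamma$, yields $\|h_t-h_t^*\|_\infty\le C\Xi^2\Delta^{1/8}$. This completes the proof of Theorem 1. ∎

## B Proofs of the results on the NFP penalty

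The convex conjugate of $\psi\mapsto\frac\alpha2(\cosh2\psi-1)$ is $a\mapsto\frac\alpha2Q(a/\alpha)$. Integrating the Fenchel–Young inequality gives
$$R(h)\ge\langle\lambda,h\rangle-\Psi(\lambda),\qquad\text{with equality for }h=h^\lambda. \tag{14}$$
For $h^\lambda$, the infimum is attained at $a=\alpha\sinh2\psi_\lambda$ and $b=\beta\psi_\lambda'$.

Since $Q'=\operatorname{arcsinh}$ is concave on $[0,\infty)$, the function $t\mapsto Q(\sqrt t)$ is concave, and
$$\tfrac12\,t\operatorname{arcsinh}t\le Q(t)\le t\operatorname{arcsinh}t. \tag{15}$$

**Proof of Theorem 3.** Let $\lambda=\lambda_\infty^*$. By (14), every interpolant $h$ satisfies $R(h)\ge\langle\lambda,y\rangle-\Psi(\lambda)=R(h^\lambda)$.

Suppose equality holds, and fix $x$. Let $\Psi_\epsilon$ be $\Psi(\lambda)$ with $\psi_\lambda(z)$ replaced by $\psi_\lambda(z)+\epsilon\varphi_z(x)$. As in (14),
$$R(h)\ge\langle\lambda,h\rangle+\epsilon h(x)-\Psi_\epsilon$$
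for all $\epsilon$, with equality at $\epsilon=0$. Differentiating there gives $h(x)=h^\lambda(x)$. ∎

**Proof of Lemma 5.** Put $e_t=h_t^*-g$. By (14), the quantity $R(g)+\Psi(\lambda_t^*)-\langle\lambda_t^*,g\rangle$ is nonnegative. It starts at $R(g)$, and its derivative is
$$\langle y-h_t^*,e_t\rangle=L(g)-L(h_t^*)-\tfrac12\|e_t\|^2 .$$
Since the loss is nonincreasing,
$$\tfrac12\int_0^t\|e_s\|^2ds+t\big(L(h_t^*)-L(g)\big)\le R(g).$$
This proves the first claim. Expanding the loss, we can rewrite it as
$$\tfrac12\int_0^t\|e_s\|^2ds+\tfrac t2\|e_t\|^2\le U:=R(g)+t\langle y-g,e_t\rangle .$$
Now use (14) and $\lambda_t^*=t(y-g)-\int_0^te_s\,ds$:
$$R(h_t^*)\le R(g)+\langle\lambda_t^*,e_t\rangle=U-\int_0^t\langle e_s,e_t\rangle\,ds\le2U .$$
Adding $t\|e_t\|^2\le2U$ gives (4). ∎

**Proof of Theorem 2.** Put $T=k^2\operatorname{arcsinh}(k^2/\alpha)$.

(i) We have $\|g\|_{H^1}\le Ck$ and $\|g\|_{H^2}\le Ck^2$. The identity $\varphi_{(+,l)}-\varphi_{(-,l)}=x-l$ represents affine functions by bounded densities. Taylor's formula therefore represents $g$ with $b=0$ and $\|a\|_{L^2(\pi)}\le Ck^2$. Jensen's inequality and (15) give $R(g)\le CT$.

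Similarly, $\chi_{(-,l)}-\chi_{(+,l)}=1$ gives a representation with $a=0$ and $\|b\|_{L^2(\pi)}\le Ck$. So $R(g)\le Ck^2/\beta$ if $\beta>0$. Thus $R(g)\le C/\omega(k)$, and Lemma 5 applies.

(ii) Taking $g=0$ in (4) gives $R(h_t^*)\le4t$. Let $(a,b)$ attain $R(h_t^*)$, and write $\int|a|\,d\pi=qk^2$. Jensen's inequality and (15) give
$$\min(q,q^2)\,T\le qk^2\operatorname{arcsinh}(qk^2/\alpha)\le16t .$$
Since $t\le T$, we get $q\le16\sqrt{t/T}$. Also $\|b\|_{L^2(\pi)}^2\le8\beta t$.

The function $E_k$ has an antiderivative that vanishes at $\pm1$. Integration by parts gives $|\int\varphi_zE_k|\le C/k^2$ and $|\int\chi_zE_k|\le C/k$. Hence
$$\Big|\int h_t^*E_k\Big|\le Cq+C\sqrt{\beta t}/k\le C\sqrt{t\,\omega(k)}.$$
∎

**Lemma 10.** *Let $\beta=0$, $\alpha<1$ and $\ell=\log(1/\alpha)$.*

*(a) For every $h$, $2R(h)\ge\ell\,V(h)-1$.*

*(b) If $V(f)<\infty$ and $0<\epsilon\le1$, there is $g$ with*
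$$V(g)\le V(f),\qquad\|g-f\|_\infty\le\epsilon V(f),\qquad2R(g)\le V(f)\big(\ell+\log(1+8V(f)/\epsilon)\big).$$

*Proof.* (a) Fenchel–Young with $\psi=\frac\ell2\operatorname{sign}a$ gives $\alpha Q(a/\alpha)\ge\ell|a|-1$. Integrate this over $Z$.

(b) Take an optimal measure for $f$. Spread the mass at each point uniformly over an interval of length $\epsilon$ in $Z$ containing that point. The resulting density satisfies $|a|\le4V(f)/\epsilon$ and $\int|a|\,d\pi\le V(f)$. Apply (15) and $\operatorname{arcsinh}t\le\log(1+2t)$. ∎

**Proof of Corollary 4.** Take $g$ from Lemma 10(b) with $\epsilon=1/\Xi$. By (14) and Lemma 8(c),
$$R(h_\infty^*)=\langle\lambda_\infty^*,f\rangle-\Psi(\lambda_\infty^*)\le R(g)+\langle\lambda_\infty^*,f-g\rangle\le R(g)+CV(f).$$
Now apply Lemma 10(a). ∎

## C Proofs of the *a priori* generalization error bounds

Constants may now depend on $d$ and $\delta$, and in Appendices C.2 and C.4 also on $P$.

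### C.1 Uniform deviations

Let $\mathcal H(\epsilon)$ be the logarithm of the covering number of $\{V\le1\}$ in the uniform norm. We use two known results.

- Uniformly bounded, uniformly Lipschitz convex functions on an interval have entropy $O(\epsilon^{-1/2})$ (Bronshtein, 1976). Taking differences gives $\mathcal H(\epsilon)\le C\epsilon^{-1/2}$ for $d=1$.
- Every probability mixture of the $\varphi_z$ is uniformly within $Cn^{-(d+3)/(2d)}$ of a mixture with $n$ atoms (Siegel, 2023). Discretizing the atoms and weights gives $\mathcal H(\epsilon)\le C\epsilon^{-2d/(d+3)}\log(\mathrm e/\epsilon)$.

By the choice of $\rho$, in every dimension
$$\mathcal H(\epsilon\rho)\le CM\rho^2\,\epsilon^{-2d/(d+3)}\log(\mathrm e/\epsilon),\qquad0<\epsilon\le1. \tag{16}$$

**Lemma 11.** *For $\eta,\delta>0$ there is $C=C(d,\eta,\delta)$ such that, with probability at least $1-\delta$, all $g$ with $V(g)<\infty$ satisfy*
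$$|\langle\zeta,g\rangle|\le C\rho\|g\|+\eta\rho^2V(g),\qquad\|g\|_{L^2(P)}\le2\|g\|+C\rho V(g).$$

*Proof.* Condition on the inputs. By Dudley's inequality and (16),
$$\mathbb E\sup_{V(g)\le1,\ \|g\|\le s\rho}|\langle\zeta,g\rangle|\le C\rho^2\int_0^s\epsilon^{-d/(d+3)}\sqrt{\log(\mathrm e/\epsilon)}\,d\epsilon .$$
Choose $s$ so that this is at most $\eta\delta\rho^2/2$. By Markov's inequality, the supremum is at most $\eta\rho^2$ with probability at least $1-\delta/2$. Applying this to $g/(V(g)+\|g\|/(s\rho))$ gives the first claim.

For the second, take a $\rho$-net of $\{V\le1\}$ with at most $\exp(CM\rho^2)$ members. Each member is bounded by $2$, so Chernoff's bound gives
$$\mathbb P\big(\|g\|<\tfrac12\|g\|_{L^2(P)}\big)\le\exp\big(-cM\|g\|_{L^2(P)}^2\big).$$
Since $M\rho^2\ge1$, a union bound covers all members with $\|g\|_{L^2(P)}\ge C'\rho$ when $C'$ is large. The claim is trivial for the other members. It extends to all $g$ by approximation and homogeneity. ∎

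### C.2 Proof of Theorem 6

Put $\ell=\log(1/\alpha)\ge\log M$. With probability at least $1-\delta$, all of the following hold:

- $\gamma\ge cM^{-2}$ and $B\le C$;
- every gap between consecutive points of $\{-1,x_1,\dots,x_M,1\}$ is at most $C\log M/M$;
- the conclusion of Lemma 11, with $\eta=1/16$.

Then $\Xi\le CM^8\ell$. By Theorem 1 and the assumption on $\Delta$, the network stays within $M^{-2}$ of the model with $\beta=0$. It suffices to bound the error of that model.

(i) Since $\log\Xi\le C\ell$, Corollary 4 gives $V(e)\le C$ for $e=h_\infty^*-f$. On an interval $I$ between consecutive inputs, $e$ vanishes at both ends. Hence $|e'|\le\operatorname{Var}_I(e')$ there, and
$$\int_Ie^2\le|I|^3\operatorname{Var}_I(e')^2 .$$
On each of the two outer intervals, $e$ vanishes at one end and $|e'|\le V(e)$. Summing, and using $\operatorname{Var}(e')\le V(e)$, gives $\int e^2\le3V(e)^2\max_I|I|^3$.

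(ii) Take $g$ from Lemma 10(b) with $\epsilon=1/M$. Then $R(g)\le C\ell$, $V(g)\le1$ and $\|f-g\|_\infty\le\rho$. Put $e=h_t^*-g$, where $t=\ell\rho^{-2}$. Divide (4) by $\ell$, and apply Lemmas 10(a) and 11:
$$\rho^{-2}\|e\|^2+\tfrac12V(h_t^*)\le C+C\rho^{-1}\|e\|+\tfrac14\big(V(h_t^*)+1\big).$$
Thus $\|e\|\le C\rho$ and $V(e)\le C$. The second part of Lemma 11 gives $\|h_t^*-f\|_{L^2(P)}\le C\rho$. ∎

### C.3 Proof of Theorem 7

Write $z_j=(n_j,l_j)$ and $m=\sum_jm_j$. By homogeneity, $\dot m=2\langle u,h\rangle$ and each $r_j^2-w_j^2$ is conserved, even if some $r_j$ reaches zero.

Call a neuron *good* if $r_j(0)\ge2\sqrt{\alpha/N}$ and $|w_j(0)|\le\sqrt{\alpha/N}$. A good neuron keeps $r_j>0$, obeys (3), and has $p_j^\pm(0)\ge\alpha/(4N)$.

Partition $Z$ into cells of diameter at most $\rho$ and uniform measure at least $c\rho^d$. With probability at least $1-\delta/2$, we have $m(0)+\|y\|+L(h_0)\le C$, and every cell contains at least $cN\rho^d$ good neurons. We work on this event.

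*The variation norm of the network.* A neuron whose offset has left $[-1,1]$ is affine on the ball. It differs by a constant from a neuron with the same amplitude and offset $\pm1$. So $h_t$ is a function of variation norm at most $m(t)$ plus a constant. That constant is at most $\|h_t\|+2m(t)$ in absolute value, and $\|h_t\|\le C$ because the loss is nonincreasing. Constants have finite variation norm, so
$$V(h_t-f)\le C_0(1+m(t)).$$
From now on we also assume the event of Lemma 11, with $\eta=1/(8C_0)$ and failure probability $\delta/2$.

*A moving comparator.* Let $t=\rho^{-2}$. The energy identity gives
$$\sum_j\Big(\int_0^t|\dot z_j|\Big)^2\le t\int_0^t|\dot\theta|^2\le tL(h_0).$$
At most $C\rho^{-4}$ neurons therefore travel farther than $\rho$. By the assumption on $N$, every cell contains a good neuron that travels at most $\rho$. Select one such neuron in each cell.

Let $\mu$ be an optimal measure for $f$, and let $q_j$ be the $\mu$-measure of the cell of the selected neuron $j$. Put $g_s=\sum_jq_j\varphi_{z_j(s)}$. Then $\sum_j|q_j|\le1$, and for all $s\le t$ we have $\|g_s-f\|_\infty\le C\rho$ and $V(g_s)\le C$. Lemma 11 gives $L(g_s)\le L(f)+C\rho^2$.

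*The basic inequality.* Let $p_j$ be $p_j^+$ if $q_j\ge0$, and $p_j^-$ otherwise. By (3),
$$\frac d{ds}\Big(m-\sum_j|q_j|\log p_j\Big)=2\langle u,h_s-g_s\rangle\le2L(g_s)-2L(h_s).$$
Integrate over $[0,t]$, using $L(h_s)\ge L(h_t)$ and $p_j(t)\le m(t)$. With $e=h_t-f$, this gives
$$t\|e\|^2+m(t)\le C+\log\frac{4N(1+m(t))}\alpha+2t\langle\zeta,e\rangle .$$
By Lemma 11, the last term is at most $C\sqrt t\,\|e\|+\frac14(1+m(t))$. It follows that
$$t\|e\|^2+m(t)\le C\log(N/\alpha).$$
The second part of Lemma 11 now yields $\|e\|_{L^2(P)}\le C\rho\log(N/\alpha)$. ∎

### C.4 The lower bound for linear estimators

For completeness, we give the classical argument in the sampling model of Theorem 6(ii). Split $[-1,1]$ into $n\asymp M^{1/4}$ equal intervals $I_k$. Let $f_k$ be a hat function on $I_k$ with $V(f_k)\le1$ and $\|f_k\|_{L^2}^2\asymp n^{-3}$. With probability tending to one, $\sum_if_k(x_i)^2\le CMn^{-3}$ for all $k$. Condition on such inputs.

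Consider an estimator $\sum_iy_iG_i$, where the functions $G_i$ may depend on the inputs. If its squared bias exceeds $\frac14\|f_k\|_{L^2}^2$ for some $k$, its worst-case risk is at least $cn^{-3}$. Otherwise, for every $k$, Cauchy–Schwarz gives
$$cn^{-3}\le\Big\|\sum_if_k(x_i)G_i\Big\|_{L^2(I_k)}^2\le CMn^{-3}\sum_i\|G_i\|_{L^2(I_k)}^2 .$$
Summing over $k$ shows that the variance $\sum_i\|G_i\|_{L^2}^2$ is at least $cn/M$. In both cases the worst-case risk is at least $cM^{-3/4}$. ∎
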